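\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{ex}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\UU}{\mathscr{U}}
\newcommand{\G}{\mathcal{G}}

\title{Axioms and Identification for the Preference Robust\\ Modified Optimized Certainty Equivalent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wu and Xu \cite{WuX22} introduce the robust modified optimized certainty equivalent (RMOCE), which splits an uncertain income between present and future consumption so as to maximize total utility under the worst utility function in an ambiguity set. We determine which evaluations of bounded incomes have this form and what they reveal about the split. First, a real-valued functional that respects second order stochastic dominance is an RMOCE with nondecreasing concave utility functions if and only if it satisfies a pooling axiom for every finite family of lotteries. A weaker pooling axiom, together with cash additivity, characterizes the preference robust version (ROCE) of the unmodified optimized certainty equivalent. Second, for functionals that are strictly risk averse and Lipschitz in the Kantorovich metric on bounded sets, the RMOCE axiom for two lotteries is already sufficient. Within this class the optimal split is unique and is determined by the ranking of lotteries alone, whichever ambiguity set represents the ranking. Third, both conclusions fail for ROCE when, as in RMOCE, the utility functions are not normalized. For every $n$ we construct a functional with the same regularity that satisfies the ROCE axiom for $n$ lotteries, and agrees with some ROCE on any $n$ lotteries, but is not an ROCE.
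\end{abstract}

\section{Introduction}

Fix an atomless probability space $(\Omega,\mathcal F,\mathbb P)$. We regard $\xi\in L^\infty$ as an uncertain income and call it a \emph{lottery}. Write $\UU$ for the set of nondecreasing concave functions $u:\R\to\R$. Ben-Tal and Teboulle \cite{BTT86,BTT07} evaluate $\xi$ by the optimized certainty equivalent
\[
{\rm (OCE)}\qquad S_u(\xi):=\sup_{x\in\R}\{x+\E[u(\xi-x)]\},
\]
in which the \emph{allocation} $x$ is consumed before $\xi$ is known. Wu and Xu \cite{WuX22} replace the term $x$ by $u(x)$, which gives the modified optimized certainty equivalent (MOCE) $M_u$. When $u$ is only known to lie in a nonempty set $\U\subset\UU$, they propose
\[
{\rm (RMOCE)}\qquad M_\U(\xi):=\sup_{x\in\R}\inf_{u\in\U}\{u(x)+\E[u(\xi-x)]\}.
\]
We compare this model with the same robust construction applied to the OCE,
\[
{\rm (ROCE)}\qquad S_\U(\xi):=\sup_{x\in\R}\inf_{u\in\U}\{x+\E[u(\xi-x)]\}.
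\]
Both are special cases of the robust form of a two-utility variant mentioned in \cite{WuX22},
\[
{\rm (RMOCE')}\qquad \sup_{x\in\R}\inf_{(v,u)\in\mathcal V}\{v(x)+\E[u(\xi-x)]\},\qquad \mathcal V\subset\UU\times\UU.
\]
No normalization, such as $u(0)=0$ and $1\in\partial u(0)$, is imposed on the members of an ambiguity set in any of these models. The distribution of $\xi$ is known, unlike in the distributionally robust OCE of \cite{BDT20}.

The motivation for the modification in \cite{WuX22} is that the optimal allocation ought to depend on the decision maker's preference and not on the way it is represented. The authors observe that rescaling $u$ leaves the MOCE allocation unchanged, and they recover $u$ from $M_u$ under suitable conditions. For RMOCE they give necessary properties such as monotonicity and concavity. Two basic questions remain. Which functionals are RMOCEs? And is the allocation still determined by the preference, now that many different sets $\U$ may represent it?

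Worst-case utility models are widely used in optimization following Armbruster and Delage \cite{AmD15} and Hu and Mehrotra \cite{HuM15}. Their axiomatic foundations go back to Maccheroni \cite{Mac02} for worst-case expected utility and to Cerreia-Vioglio et al.~\cite{CDO15} for the worst-case classical certainty equivalent. Neither of these two models contains an allocation, and in both the decision maker is not averse to randomizing between indifferent lotteries. An allocation made before the uncertainty resolves has the opposite effect, as is known from Kreps and Porteus \cite{KrP79}, Machina \cite{Mac84} and Sarver \cite{Sar18}. RMOCE and ROCE combine the two effects, so in general they are neither concave nor convex in probabilities.

The closest earlier work is due to Blier-Wong et al.~\cite{BLV26}, who recently axiomatized the OCE with a single utility function, allowed to take the value $-\infty$. In our sign convention, their key axiom of \emph{fair-coin compensation} is
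\begin{equation}\label{eq:FC}
\sup_{c\in\R}R\bigl(\tfrac12P_{\xi+c}+\tfrac12P_{\eta-c}\bigr)=\tfrac12R(\xi)+\tfrac12R(\eta)\qquad\forall\xi,\eta\in L^\infty,
\end{equation}
where $P_\xi$ is the law of $\xi$. The idea of characterizing the OCE through fair side payments between randomized lotteries is theirs. Every ROCE satisfies (\ref{eq:FC}) with ``$\geq$'', and one might expect this inequality to characterize the robust model.

In this paper we characterize all three robust models among real-valued functionals on $L^\infty$ that respect second order stochastic dominance (Theorem \ref{thm:rep}). The axioms concern families of $n$ lotteries, for every $n$. Our main results show that the modification decides how large $n$ must be. Consider functionals that are strictly risk averse and Kantorovich Lipschitz on bounded sets. For RMOCE, $n=2$ suffices (Theorem \ref{thm:two}). The ranking of lotteries then determines the optimal allocation, and the functional determines a largest ambiguity set (Theorem \ref{thm:ident}). For ROCE no fixed $n$ suffices (Theorem \ref{thm:nofinite}), so the expected characterization is false, and the allocation is not identified (Example \ref{ex:nonident}).

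The reason for the difference is that replacing $u$ by $u(\cdot-c)+c$ shifts the optimal allocation of the OCE without changing its value. Each member of an ROCE ambiguity set has this freedom, and shifts that are consistent locally need not fit together around a long cycle. The phenomenon resembles the gap between the weak and strong axioms of revealed preference \cite{Gal60,Sha77}. In RMOCE the same function evaluates both dates, and under strict risk aversion this removes the freedom.

Section \ref{sec:axioms} introduces the axioms and Section \ref{sec:rep} proves the general representation. Section \ref{sec:RMOCE} treats RMOCE under strict risk aversion, Section \ref{sec:ROCE} contains the counterexamples for ROCE, and Section \ref{sec:concl} concludes.

\section{Pooling axioms and their properties}\label{sec:axioms}

We write $\delta_x$ for a Dirac measure, $m(\mu)$ for the mean of a probability measure $\mu$, $c+\mu$ for its translate by $c$, and $\Delta_n$ for the probability simplex in $\R^n$. A lottery is \emph{simple} if it takes finitely many values. The following assumption holds for each of the three models whenever it is real-valued.

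\begin{assumption}\label{A:ssd}
$R$ maps $L^\infty$ to $\R$, and $R(\xi)\geq R(\eta)$ whenever $\E[u(\xi)]\geq\E[u(\eta)]$ for all $u\in\UU$.
\end{assumption}

Such an $R$ is monotone and law invariant, and $R(\E[\xi|\G])\geq R(\xi)$ for every sub-$\sigma$-algebra $\G$. Since $\mathbb P$ is atomless, we may apply $R$ to any compactly supported probability measure, and hence to bounded random variables on any space. We call $R$ \emph{cash additive} if $R(\xi+c)=R(\xi)+c$ for all $c\in\R$.

\subsection{The axioms}

A \emph{plan} is a pair $(\xi,x)\in L^\infty\times\R$.

\begin{definition}
The plans $(\xi_i,x_i)$, $i=1,\dots,n$, are \emph{poolable} if for all $\lambda\in\Delta_n$,
\begin{equation}\tag{P}\label{eq:P}
R\Bigl(\sum_i\lambda_ix_i+\sum_i\lambda_iP_{\xi_i-x_i}\Bigr)\geq\sum_i\lambda_iR(\xi_i).
\end{equation}
They are \emph{exchangeably poolable} if for all $\lambda\in\Delta_n$ and all probability measures $\mu_1,\mu_2$,
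\begin{equation}\tag{E}\label{eq:E}
\mu_1+\mu_2=\sum_i\lambda_i(\delta_{x_i}+P_{\xi_i-x_i})\quad\Longrightarrow\quad R\bigl(m(\mu_1)+\mu_2\bigr)\geq\sum_i\lambda_iR(\xi_i).
\end{equation}
An infinite family has either property if all its finite subfamilies do. We say that $R$ satisfies \emph{Axiom} ${\rm P}_n$ (respectively ${\rm E}_n$) if for any $n$ lotteries there are allocations that make the resulting plans poolable (respectively exchangeably poolable).
\end{definition}

In (\ref{eq:P}), lottery $i$ is drawn with probability $\lambda_i$ and comes with the side payment $\sum_j\lambda_jx_j-x_i$. These payments have mean zero. Axiom ${\rm P}_n$ asks that one list of numbers $x_i$ remove any aversion to the draw, whatever the odds. In particular, ${\rm P}_2$ implies (\ref{eq:FC}) with ``$\geq$''.

In (\ref{eq:E}), all present and future consumption levels are put into one urn, which may be divided into halves in any way. The decision maker receives the mean of one half plus a random draw from the other. Thus (\ref{eq:E}) treats the two dates as interchangeable. The choice $\mu_1=\sum_i\lambda_i\delta_{x_i}$ shows that it implies (\ref{eq:P}).

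We say that (\ref{eq:P}) or (\ref{eq:E}) holds \emph{with error} $\tau$ if it holds after subtracting $\tau$ from the right hand side.

\begin{prop}\label{prop:nec}
Let $R$ be a real-valued RMOCE (respectively RMOCE$'$), let $\tau\geq0$, and let $x_i$ be within $\tau$ of optimal in value for $\xi_i$. Then (\ref{eq:E}) (respectively (\ref{eq:P})) holds with error $\tau$.
\end{prop}

\begin{proof}
For RMOCE, use the allocation $m(\mu_1)$ for the lottery $m(\mu_1)+\mu_2$. By Jensen's inequality, every $u\in\U$ satisfies
\[
u(m(\mu_1))+\int u\,d\mu_2\geq\int u\,d(\mu_1+\mu_2)=\sum_i\lambda_i\{u(x_i)+\E[u(\xi_i-x_i)]\}\geq\sum_i\lambda_iR(\xi_i)-\tau.
\]
For RMOCE$'$, use the allocation $\sum_i\lambda_ix_i$ and the concavity of $v$.
\end{proof}

\subsection{Supporting densities}

We call $Z\in L^\infty$ a \emph{supporting density} of $R$ at $\xi$ if
\[
R(\zeta)\leq R(\xi)+\E[Z(\zeta-\xi)]\qquad\forall\zeta\in L^\infty .
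\]
It is a system of state prices at which the decision maker is content to hold $\xi$. Monotonicity gives $Z\geq0$. Given $\xi$ and $Z$, we write $\bar z:=\E[Z]$ and $\alpha:=R(\xi)-\E[Z\xi]$.

\begin{prop}\label{prop:basic}
Let Assumption \ref{A:ssd} hold.
\begin{itemize}
\item[(i)] If any two lotteries admit allocations satisfying (\ref{eq:P}) with arbitrarily small error, then $R$ is concave.
\item[(ii)] If $R$ is concave, then it is continuous in the supremum norm, and every simple lottery has a simple supporting density.
\item[(iii)] If $Z$ is a supporting density at $\xi$, then $R(\zeta')\leq\alpha+\E[Z'\zeta']$ for every pair $(\zeta',Z')$ of bounded random variables, on any space, with $P_{Z'}=P_Z$.
\end{itemize}
\end{prop}

\begin{proof}
Part (i). The lottery $\sum_i\lambda_i\xi_i=\sum_i\lambda_ix_i+\sum_i\lambda_i(\xi_i-x_i)$ dominates in second order the distribution on the left hand side of (\ref{eq:P}).

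Part (ii). By monotonicity $R$ is bounded on every ball, so concavity implies continuity. Let $\xi$ be simple and $\G=\sigma(\xi)$. The restriction of $R$ to the finite-dimensional space of $\G$-measurable lotteries has a $\G$-measurable supergradient $Z$ at $\xi$. For any $\zeta$ we obtain $R(\zeta)\leq R(\E[\zeta|\G])\leq R(\xi)+\E[Z(\zeta-\xi)]$.

Part (iii). Write $\E[\zeta'|Z']=g(Z')$ with $g$ bounded. Then $R(\zeta')\leq R(g(Z))\leq\alpha+\E[Zg(Z)]=\alpha+\E[Z'\zeta']$.
\end{proof}

The next lemma passes from finite families to a single allocation rule.

\begin{lem}\label{lem:select}
Let $R$ be concave and satisfy Assumption \ref{A:ssd}. Suppose that every finite set of lotteries admits allocations satisfying (\ref{eq:P}) (respectively (\ref{eq:E})) with arbitrarily small error. Then there is a map $x:L^\infty\to\R$ such that the family of all plans $(\xi,x(\xi))$ is poolable (respectively exchangeably poolable).
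\end{lem}

\begin{proof}
Suppose first that all supporting densities at simple lotteries are constant. Then $R(\E[\xi])\leq R(\xi)\leq R(\E[\xi])$ for simple $\xi$, and by continuity $R(\xi)=R(\E[\xi])$ for all $\xi$. The pooled distributions in (\ref{eq:P}) and (\ref{eq:E}) have mean $\sum_i\lambda_i\E[\xi_i]$, so any map works by concavity.

Otherwise, fix a nonconstant supporting density $Z$ and an event $A$ of probability $1/2$ on which $Z$ takes its largest values. Then $\kappa:=\E[Z1_A]-\E[Z1_{A^c}]>0$. Realize the mixture below by placing on $A$ the component that is shifted downwards. This gives, for all $\xi,\eta\in L^\infty$ and $c\in\R$,
\begin{equation}\label{eq:coercive}
R\bigl(\tfrac12P_{\xi-c}+\tfrac12P_{\eta+c}\bigr)\leq\alpha+\bar z\max\{\|\xi\|_\infty,\|\eta\|_\infty\}-\kappa|c|.
\end{equation}
Condition (\ref{eq:P}) is unaffected by adding a common constant to the allocations, so we may include the zero lottery in each finite set and give it the allocation $0$. Pooling it with $(\xi,x)$ at equal odds yields $\frac12P_{\xi-x/2}+\frac12\delta_{x/2}$. In (\ref{eq:E}), the single plan $(\xi,x)$ with $\mu_1=\mu_2$ yields $\frac12P_{\xi+\E[\xi]/2-x}+\frac12\delta_{\E[\xi]/2+x}$. In both cases (\ref{eq:coercive}) shows that, for errors at most $1$, the allocation of $\xi$ lies in a compact interval $I_\xi$ depending only on $\xi$.

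For a fixed finite set and a fixed error, the admissible allocations form a closed set. For (\ref{eq:P}) this follows from the continuity of $R$. For (\ref{eq:E}), take a fair coin, an index $I$ with law $\lambda$ and a uniform variable $V$, independent of each other and of the lotteries. Let $Y$ equal $x_I$ or $\xi_I-x_I$ according to the coin. The admissible pairs $(\mu_1,\mu_2)$ are exactly the laws of $Y$ conditional on $B$ and on $B^c$, where $B$ ranges over the events of probability $1/2$. Indeed, a given pair is obtained from $B=\{V\leq h(Y)\}$ with $h=d\mu_1/d(\mu_1+\mu_2)$. For fixed $\lambda$ and $B$, the resulting inequality is closed in $(x_1,\dots,x_n)$.

As the finite set and the positive error vary, we obtain closed subsets of the compact space $\prod_\xi I_\xi$ with the finite intersection property. Any point of their intersection is the required map.
\end{proof}

We now construct utility functions from supporting densities. Let $u^*(z):=\sup_{t\in\R}\{u(t)-zt\}$. We use two standard results. The first is Kantorovich duality \cite[Theorem 5.10]{Vil09}: if $\mu,\nu$ are compactly supported measures on $\R$ of the same finite mass, then the minimum of $\int tz\,d\pi$ over their couplings $\pi$ equals the supremum of $\int g\,d\mu-\int h\,d\nu$ over continuous $g,h$ with $g(t)-h(z)\leq tz$ on ${\rm supp}\,\mu\times{\rm supp}\,\nu$. The second is the minimax identity $\sup\min_iJ_i=\min_{\lambda\in\Delta_n}\sup\sum_i\lambda_iJ_i$ for real concave functions $J_1,\dots,J_n$ on a convex set \cite{Fan53}.

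\begin{lem}\label{lem:sep}
Let Assumption \ref{A:ssd} hold, let $Z$ be a supporting density at $\xi$, and let $(\xi_i,x_i)$ be any nonempty family of plans.
\begin{itemize}
\item[(i)] If the family is poolable, there is $u\in\UU$ with
\[
\E[u^*(Z)]\leq\alpha\qquad\text{and}\qquad \bar zx_i+\E[u(\xi_i-x_i)]\geq R(\xi_i)\quad\forall i.
\]
\item[(ii)] If the family is exchangeably poolable, there is $u\in\UU$ with
\[
u^*(\bar z)+\E[u^*(Z)]\leq\alpha\qquad\text{and}\qquad u(x_i)+\E[u(\xi_i-x_i)]\geq R(\xi_i)\quad\forall i.
\]
\end{itemize}
If $Z$ is simple, $u$ can be taken piecewise linear.
\end{lem}

\begin{proof}
Define, in the two cases respectively,
\[
\begin{array}{llll}
\text{(i)}&\nu=P_Z,&\mu^i=P_{\xi_i-x_i},&r_i=R(\xi_i)-\bar zx_i-\alpha,\\[2pt]
\text{(ii)}&\nu=\delta_{\bar z}+P_Z,&\mu^i=\delta_{x_i}+P_{\xi_i-x_i},&r_i=R(\xi_i)-\alpha.
\end{array}
\]
We claim that for finitely supported weights $\lambda$ and any coupling $\pi$ of $\sum_i\lambda_i\mu^i$ and $\nu$,
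\begin{equation}\label{eq:coupling}
\int tz\,d\pi\geq\sum_i\lambda_ir_i.
\end{equation}
In case (i), let $(T,Z')$ have law $\pi$ and apply Proposition \ref{prop:basic}(iii) to $\zeta'=\sum_i\lambda_ix_i+T$, followed by (\ref{eq:P}). In case (ii), split $\pi=\pi_1+\pi_2$ into parts with second marginals $\delta_{\bar z}$ and $P_Z$. Their first marginals $\mu_1,\mu_2$ are admissible in (\ref{eq:E}). If $(T,Z')$ has law $\pi_2$, then
\[
\alpha+\int tz\,d\pi=\alpha+\E[Z'(m(\mu_1)+T)]\geq R(m(\mu_1)+\mu_2)\geq\sum_i\lambda_iR(\xi_i).
\]
This proves the claim.

Let $\mathcal K$ be the set of $\|Z\|_\infty$-Lipschitz functions $u\in\UU$ with $u(0)=0$. It is convex, and compact under locally uniform convergence. Put
\[
J_i(u):=\int u\,d\mu^i-\int u^*d\nu-r_i .
\]
This expression is unchanged when a constant is added to $u$. On $\mathcal K$ we have $u^*\geq0$, and $J_i$ is concave and, by Fatou's lemma, upper semicontinuous. Given a dual feasible pair $(g,h)$, the function $u(t)=\min_{z\in{\rm supp}\,\nu}\{zt+h(z)\}$ belongs to $\mathcal K$ up to a constant, and satisfies $u\geq g$ and $u^*\leq h$ on the respective supports. Hence (\ref{eq:coupling}) and Kantorovich duality give $\sup_{\mathcal K}\sum_i\lambda_iJ_i\geq0$ for all $\lambda$.

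Apply the minimax identity on $\{u\in\mathcal K:\int u^*d\nu<\infty\}$. It shows that the compact sets $\{u\in\mathcal K:J_i(u)\geq-\tau\}$, with $i$ and $\tau>0$ arbitrary, have the finite intersection property. So some $u$ has $J_i(u)\geq0$ for all $i$. Adding a constant to make $\int u^*d\nu=\alpha$ gives the stated inequalities. If $Z$ is simple, replace $u$ by the piecewise linear function $\min_{z\in{\rm supp}\,\nu}\{zt+u^*(z)\}$. This does not decrease $u$ and does not increase $u^*$ on ${\rm supp}\,\nu$.
\end{proof}

\section{Representation of RMOCE and ROCE}\label{sec:rep}

The first theorem requires no strictness or smoothness.

\begin{theorem}\label{thm:rep}
Let $R$ satisfy Assumption \ref{A:ssd}.
\begin{itemize}
\item[(i)] $R$ is an RMOCE if and only if it satisfies ${\rm E}_n$ for all $n$.
\item[(ii)] $R$ is an RMOCE$'$ if and only if it satisfies ${\rm P}_n$ for all $n$.
\item[(iii)] $R$ is an ROCE if and only if it is cash additive and satisfies ${\rm P}_n$ for all $n$.
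\end{itemize}
In each case the utility functions can be chosen piecewise linear and such that the supremum over $x$ is attained for every lottery.
\end{theorem}

\begin{proof}
Necessity follows from Proposition \ref{prop:nec}, Proposition \ref{prop:basic}(i) and Lemma \ref{lem:select}, since an ROCE is a cash additive RMOCE$'$. We prove sufficiency.

Part (i). By Proposition \ref{prop:basic}, $R$ is concave and continuous. Take the map $x(\cdot)$ of Lemma \ref{lem:select}. For each simple $\xi$, choose a simple supporting density $Z$ and apply Lemma \ref{lem:sep}(ii) to the family of all plans $(\zeta,x(\zeta))$. Let $u_\xi$ be the resulting function, and let $\U$ be the set of all $u_\xi$. Then
\[
\inf_{u\in\U}\{u(x(\zeta))+\E[u(\zeta-x(\zeta))]\}\geq R(\zeta)\qquad\forall\zeta\in L^\infty.
\]
On the other hand, $u_\xi(t)\leq zt+u_\xi^*(z)$ for all $t$ and $z$. Hence for every $x$ and $\zeta$,
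\[
u_\xi(x)+\E[u_\xi(\zeta-x)]\leq u_\xi^*(\bar z)+\E[u_\xi^*(Z)]+\E[Z\zeta]\leq R(\xi)+\E[Z(\zeta-\xi)].
\]
Thus $M_\U(\zeta)\leq R(\xi)$ for every simple $\xi\geq\zeta$. Letting $\xi\to\zeta$ uniformly gives $M_\U(\zeta)=R(\zeta)$, with the supremum attained at $x(\zeta)$.

Part (ii). Repeat the argument with Lemma \ref{lem:sep}(i) and the pairs $(v_\xi,u_\xi)$, where $v_\xi(x)=\bar zx$.

Part (iii). Cash additivity forces $\bar z=1$ for every supporting density, so $v_\xi(x)=x$ in Part (ii).
\end{proof}

\section{RMOCE under strict risk aversion}\label{sec:RMOCE}

\begin{assumption}\label{A:strict}
(a) $R(\E[\xi|\G])>R(\xi)$ whenever $\E[\xi|\G]$ is not almost surely equal to $\xi$. (b) For each $k>0$ there is $L_k$ such that $|R(\xi)-R(\eta)|\leq L_k\E|\xi-\eta|$ whenever $\|\xi\|_\infty,\|\eta\|_\infty\leq k$.
\end{assumption}

Condition (a) is strict risk aversion. For law invariant $R$, condition (b) is Lipschitz continuity in the Kantorovich metric on bounded sets. Both hold for $M_\U$ if $\U$ consists of strictly concave functions and is compact under locally uniform convergence. To see this, note that for any non-affine $u\in\UU$,
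\begin{equation}\label{eq:coer2}
u(x)+\E[u(\xi-x)]\to-\infty\quad\text{as }|x|\to\infty,\text{ uniformly over bounded sets of lotteries}.
\end{equation}
Optimal allocations therefore exist and are bounded on such sets. Condition (b) follows because $\U$ is equi-Lipschitz on compact intervals. Condition (a) follows from the strict Jensen inequality, because the infimum over $\U$ is attained. By contrast, the MOCE of a piecewise linear utility function violates (a).

If $R$ is concave and satisfies Assumptions \ref{A:ssd} and \ref{A:strict}(b), then every lottery $\xi$ has a supporting density, and every such density is bounded by $L:=L_{\|\xi\|_\infty+1}$. Indeed, a continuous concave function has a supergradient $\ell$ in the dual of $L^\infty$. Testing it at $\xi\pm\zeta$ with $\|\zeta\|_\infty\leq1$ gives $|\ell(\zeta)|\leq L\,\E|\zeta|$, so $\ell$ is represented by a density bounded by $L$.

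We call a lottery \emph{regular} if its law is atomless and its support is an interval. Every lottery is the $L^1$ limit of a uniformly bounded sequence of regular ones. For this, write it as $q(V)$ with $V$ uniform and $q$ its quantile function, and approximate $q$ by continuous strictly increasing functions on $[0,1]$.

\subsection{Two lotteries suffice}

The key step is that the function produced by Lemma \ref{lem:sep}(ii) is rigid at a regular lottery. Its shape is fixed by the uniqueness of Kantorovich potentials on a connected support, a standard fact (see \cite{San15}) that we verify directly. Its position is fixed because it also evaluates present consumption.

\begin{lem}\label{lem:rigid}
Let Assumptions \ref{A:ssd} and \ref{A:strict} hold. Let $Z$ be a supporting density at a regular lottery $\xi$ with support $[a,b]$, and let $(\xi,x)$ belong to an exchangeably poolable family.
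\begin{itemize}
\item[(i)] We have $2x\in(a,b)$, and $2x$ is the unique number $s$ such that
\begin{equation}\label{eq:cross}
(\xi-s)(Z-\E[Z])\leq0\quad\text{almost surely}.
\end{equation}
\item[(ii)] There is $u_\xi\in\UU$, depending on $R$, $\xi$ and $Z$ but not on the family, such that
\begin{align}
u_\xi(y)+\E[u_\xi(\eta-y)]&\geq R(\eta)&&\text{for all $(\eta,y)$ in the family},\label{eq:lower}\\
u_\xi(y)+\E[u_\xi(\zeta-y)]&\leq R(\xi)+\E[Z(\zeta-\xi)]&&\text{for all $\zeta\in L^\infty$, $y\in\R$}.\label{eq:upper}
\end{align}
\end{itemize}
\end{lem}

\begin{proof}
Part (i). Let $u$ be given by Lemma \ref{lem:sep}(ii). Then
\[
R(\xi)\leq u(x)+\E[u(\xi-x)]\leq u^*(\bar z)+\bar zx+\E[u^*(Z)+Z(\xi-x)]\leq\alpha+\E[Z\xi]=R(\xi).
\]
Equality holds throughout. Hence $\bar z\in\partial u(x)$ and $Z\in\partial u(\xi-x)$ almost surely, where $\partial$ denotes the superdifferential. Put $w=u(\cdot-x)$. Since $P_\xi$ is atomless and $w$ is differentiable outside a countable set,
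\begin{equation}\label{eq:w}
Z=w'(\xi)\ \text{a.s.},\qquad \bar z\in\partial w(2x),\qquad w(2x)+\E[w(\xi)]=R(\xi).
\end{equation}
Suppose that $w$ is affine on a nondegenerate subinterval of $[a,b]$, and let $A$ be the event that $\xi$ lies in this subinterval. Then $A$ has positive probability, and on $A$ the density $Z$ is constant while $\xi$ is not. Let $\xi'$ equal $\E[\xi|A]$ on $A$ and $\xi$ elsewhere. It is a conditional expectation of $\xi$, and $R(\xi')\leq R(\xi)+\E[Z(\xi'-\xi)]=R(\xi)$. This contradicts strict risk aversion.

Therefore $w$ is strictly concave on $[a,b]$, and $w'(b-)<\bar z<w'(a+)$. By (\ref{eq:w}), $2x\in(a,b)$. Moreover, almost surely $Z>\bar z$ on $\{\xi<2x\}$ and $Z<\bar z$ on $\{\xi>2x\}$. Since every nondegenerate subinterval of $[a,b]$ has positive probability, (\ref{eq:cross}) holds only for $s=2x$.

Part (ii). By Part (i), $x$ is determined by $(\xi,Z)$. The first relation in (\ref{eq:w}) determines the monotone function $w'$ at $P_\xi$-almost every point, hence on a dense subset of $[a,b]$. So it determines $w$ on $[a,b]$ up to a constant, and the third relation fixes the constant. Extend $w|_{[a,b]}$ affinely with slopes $w'(a+)$ and $w'(b-)$ to a function $\hat w\in\UU$, and set $u_\xi=\hat w(\cdot+x)$. This function does not depend on the family. By concavity $u_\xi\geq u$, which gives (\ref{eq:lower}). Finally, (\ref{eq:w}) also holds for $\hat w$, and the supergradient inequalities at $2x$ and at $\xi$ give (\ref{eq:upper}).
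\end{proof}

\begin{theorem}\label{thm:two}
Let $R$ satisfy Assumptions \ref{A:ssd} and \ref{A:strict}. Then $R$ is an RMOCE if and only if it satisfies ${\rm E}_2$.
\end{theorem}

\begin{proof}
Necessity is part of Theorem \ref{thm:rep}. Assume ${\rm E}_2$, so that $R$ is concave. Fix a supporting density $Z_\xi$ at each regular $\xi$. By ${\rm E}_2$, Lemma \ref{lem:rigid} applies to $\xi$ and defines an allocation $x(\xi)$ and a function $u_\xi$. Let $\U:=\{u_\xi:\xi\text{ regular}\}$.

Given regular $\xi$ and $\eta$, Axiom ${\rm E}_2$ provides exchangeably poolable plans $(\xi,x)$ and $(\eta,y)$. Lemma \ref{lem:rigid}(i), applied to each lottery in turn, forces $x=x(\xi)$ and $y=x(\eta)$. Thus (\ref{eq:lower}) yields
\begin{equation}\label{eq:pair}
u(x(\eta))+\E[u(\eta-x(\eta))]\geq R(\eta)\qquad\text{for all $u\in\U$ and all regular $\eta$}.
\end{equation}
Now let $\zeta$ be arbitrary, and let $\eta_k\to\zeta$ in $L^1$ with $\eta_k$ regular and uniformly bounded. The numbers $x(\eta_k)$ are bounded by Lemma \ref{lem:rigid}(i), so a subsequence converges to some $x$. Passing to the limit in (\ref{eq:pair}) for each fixed $u$ gives $u(x)+\E[u(\zeta-x)]\geq R(\zeta)$. Hence $M_\U(\zeta)\geq R(\zeta)$. Conversely, (\ref{eq:upper}) gives
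\[
M_\U(\zeta)\leq R(\eta_k)+\E[Z_{\eta_k}(\zeta-\eta_k)].
\]
The right hand side tends to $R(\zeta)$ because the densities $Z_{\eta_k}$ are uniformly bounded.
\end{proof}

\begin{ex}[One lottery does not suffice]
Let $u(t)=1-e^{-t}$ and $R=\max\{M_u,M_{2u}\}=\max\{M_u,2M_u\}$. Assumptions \ref{A:ssd} and \ref{A:strict} hold. So does ${\rm E}_1$, since at each lottery $R$ coincides with an MOCE that is nowhere larger than $R$. On constants $M_u(c)=2u(c/2)$, so $R$ has slope $1$ to the left of $0$ and slope $2$ to the right. Hence $R$ is not concave and is not an RMOCE.
\end{ex}

\subsection{Identification of the allocation and the ambiguity set}

We can now answer the second question of the introduction. No regularity is required of the ambiguity sets themselves.

\begin{theorem}\label{thm:ident}
Let $R=M_\U$ be real-valued and satisfy Assumption \ref{A:strict}.
\begin{itemize}
\item[(i)] Each lottery $\xi$ has a unique optimal allocation $x^*(\xi)$, and $x^*$ is continuous along uniformly bounded sequences that converge in $L^1$. For regular $\xi$ and any supporting density $Z$ at $\xi$, the number $2x^*(\xi)$ is the unique solution of (\ref{eq:cross}).
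\item[(ii)] Let $R'=M_{\U'}$ be real-valued, satisfy Assumption \ref{A:strict}, and rank lotteries in the same way as $R$. Then $\U$ and $\U'$ give the same optimal allocation for every lottery.
\item[(iii)] The set
\[
\U_R:=\{u\in\UU:\ u(x^*(\xi))+\E[u(\xi-x^*(\xi))]\geq R(\xi)\ \ \forall\xi\in L^\infty\}
\]
depends only on $R$. It represents $R$ and contains every ambiguity set that represents $R$.
\end{itemize}
\end{theorem}

\begin{proof}
Part (i). If all members of $\U$ were affine, $R$ would depend only on the mean, contrary to strict risk aversion. So (\ref{eq:coer2}) holds for some $u\in\U$. The objective $\inf_{u\in\U}\{u(x)+\E[u(\xi-x)]\}$ is upper semicontinuous in $x$. Hence optimal allocations exist, and they are bounded on bounded sets of lotteries. By Proposition \ref{prop:nec} with $\tau=0$, the optimal plans form an exchangeably poolable family, and Lemma \ref{lem:rigid}(i) gives the formula for regular $\xi$.

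If $x$ and $y$ are both optimal for an arbitrary $\xi$, then (\ref{eq:P}) at equal odds gives $R(\frac12P_{\xi+c}+\frac12P_{\xi-c})\geq R(\xi)$ with $c=(y-x)/2$. This mixture is the law of a copy of $\xi$ plus independent noise $\pm c$, so strict risk aversion forces $c=0$.

Finally, let $\xi_k\to\xi$ in $L^1$ with a uniform bound. Any limit point $x$ of the bounded sequence $x^*(\xi_k)$ satisfies $u(x)+\E[u(\xi-x)]\geq\lim R(\xi_k)=R(\xi)$ for all $u\in\U$. Thus $x=x^*(\xi)$.

Part (ii). Let $\xi$ be regular and let $Z'$ be a supporting density of $R'$ at $\xi$. If $R(\zeta)\geq R(\xi)$, then $R'(\zeta)\geq R'(\xi)$ and hence $\E[Z'(\zeta-\xi)]\geq0$. So $\xi$ minimizes $\E[Z'\zeta]$ subject to the convex constraint $R(\zeta)\geq R(\xi)$. Slater's condition holds because $R(\E[\xi])>R(\xi)$. There is therefore a Lagrange multiplier $\kappa\geq0$ with
\[
\E[Z'(\zeta-\xi)]\geq\kappa\,(R(\zeta)-R(\xi))\qquad\forall\zeta\in L^\infty.
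\]
If $\kappa=0$ then $Z'=0$, which contradicts $R'(\E[\xi])>R'(\xi)$. Hence $Z'/\kappa$ is a supporting density of $R$ at $\xi$. Condition (\ref{eq:cross}) is invariant under positive scaling of the density, so the two allocations agree at $\xi$. By continuity they agree at every lottery.

Part (iii). By Part (ii), $x^*$ depends only on $R$. Every $\U'$ that represents $R$ has $x^*$ as its optimal allocation, so $\U'\subset\U_R$. In particular $M_{\U_R}\leq M_\U=R$. The reverse inequality follows from the definition of $\U_R$.
\end{proof}

Part (i) says that the decision maker consumes one half of the income level at which the state price equals its mean. For a single smooth strictly concave $u$, this is the Euler equation $u'(x)=\E[u'(\xi-x)]$. The theorem shows that the rule remains valid for an arbitrary ambiguity set satisfying its hypotheses, even if $R$ is not differentiable and no worst-case utility function exists in $\U$.

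\section{ROCE: no fixed number of lotteries suffices}\label{sec:ROCE}

\begin{theorem}\label{thm:nofinite}
For every $n\geq1$ there is a concave, cash additive functional $R$ that satisfies Assumptions \ref{A:ssd} and \ref{A:strict} and has the following properties.
\begin{itemize}
\item[(i)] For any $n$ lotteries there is a real-valued ROCE $\tilde R\leq R$ that agrees with $R$ on them, and $R$ satisfies ${\rm P}_n$.
\item[(ii)] $R$ violates ${\rm P}_{4n+1}$. In particular, it is neither an ROCE nor an RMOCE$'$.
\end{itemize}
\end{theorem}

Consequently, ROCEs cannot be characterized by universal conditions on the values at a bounded number of lotteries, even if ${\rm P}_n$ is added for some fixed $n$.

\subsection{Construction}

We arrange $N$ utility functions in a cycle so that each must be shifted by about $\varepsilon$ relative to the previous one. This is impossible around the whole cycle, but it becomes possible once the cycle is cut. Any $n$ lotteries will leave room for a cut.

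Set
\[
N=4n+1,\qquad\varepsilon=\frac1{200N^4},\qquad\rho=\frac{\varepsilon^2}{200},
\]
and choose $K\geq2$ so large that
\begin{equation}\label{eq:K}
(K-2)\sigma-N^2\sigma^{1/4}\geq-\rho\qquad\forall\sigma\in[0,1].
\end{equation}
Indices take values in $\{1,\dots,N\}$ and are read modulo $N$. Define $y_l=l/(N+1)$ and
\[
y_{jl}=\begin{cases}y_l+\varepsilon,&j=l+1,\\ y_l,&\text{otherwise},\end{cases}
\qquad
K_{jl}=\begin{cases}0,&j\in\{l,l+1\},\\ K,&\text{otherwise}.\end{cases}
\]

\begin{lem}\label{lem:gadget}
There are strictly concave $C^2$ functions $u_1,\dots,u_N$ with $0<u_j'<2$, $|u_j''|\leq1$ and $u_j'(+\infty)<1<u_j'(-\infty)$, together with lotteries $\eta_l$ and numbers $b_l$, such that $f_j(x;\xi):=x+\E[u_j(\xi-x)]$ satisfies
\begin{equation}\label{eq:parab}
\Bigl|f_j(x;\eta_l)-\bigl(b_l+K_{jl}-\tfrac14(x-y_{jl})^2\bigr)\Bigr|\leq\rho\qquad\forall x\in[0,1],\ \forall j,l.
\end{equation}
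\end{lem}

\begin{proof}
In this proof, $l$ is an ordinary integer and $y_{j0}:=0$. For large $T$ we define a concave function $w_j$ with $w_j(0)=0$ through its continuous derivative. Let $w_j'=2$ on $(-\infty,-1]$ and $w_j'(t)=1-t$ on $[-1,0]$. On $[(l-1)T,lT]$, $1\leq l\leq N$, let $w_j'$ be constant except for one ramp of slope $-1$, placed to the left of $lT-1$, on which it falls from $1-y_{j,l-1}$ to $1-y_{jl}$. Let $w_j'$ be constant beyond $NT$.

As the ramp is moved, the increment $w_j(lT)-w_j((l-1)T)$ takes every value in
\[
[(1-y_{jl})T+2,\ (1-y_{j,l-1})T-2].
\]
The number $\beta_l:=1-(l-\frac12)/(N+1)$ lies strictly between $1-y_{jl}$ and $1-y_{j,l-1}$ for all $j$. For $T$ large we can therefore place the ramps so that
\[
w_j(lT)=2b_l+2K_{jl}-\tfrac12y_{jl}^2,\qquad\text{where }2b_l:=(\beta_1+\dots+\beta_l)T.
\]
Let $\eta_l$ take the values $0$ and $lT$ with equal probabilities. For $x\in[0,1]$,
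\[
x+\E[w_j(\eta_l-x)]=x-\tfrac12\bigl(x+\tfrac12x^2\bigr)+\tfrac12\bigl(w_j(lT)-(1-y_{jl})x\bigr)=b_l+K_{jl}-\tfrac14(x-y_{jl})^2.
\]
Finally, let $u_j(t)=(1-\kappa)\tilde w_j(t)+\kappa(t-\sqrt{1+t^2})$, where $\tilde w_j$ is a sufficiently close mollification of $w_j$ and $\kappa>0$ is sufficiently small.
\end{proof}

For every lottery $\xi$, the function $f_j(\cdot;\xi)$ is strictly concave, tends to $-\infty$ at $\pm\infty$, and satisfies $|f_j'|\leq1$ and $|f_j''|\leq1$. Write $i\nsim j$ if $i-j\notin\{-1,0,1\}$ modulo $N$. For $\theta\in\Delta_N$, define
\[
a_j(\theta)=\varepsilon(\theta_{j-1}-\theta_{j+1}),\qquad
\varphi(\theta)=\sum_{i<j,\ i\nsim j}(\theta_i\theta_j)^{1/4},
\]
and
\[
F(\theta,x;\xi)=\sum_j\theta_jf_j(x+a_j(\theta);\xi)-\varphi(\theta),\qquad
R(\xi):=\min_{\theta\in\Delta_N}\max_{x\in\R}F(\theta,x;\xi).
\]
We have $F(\theta,x;\xi)=x+\E[u_\theta(\xi-x)]$ for the strictly concave, $2$-Lipschitz utility function
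\[
u_\theta(t)=\sum_j\theta_j\{u_j(t-a_j(\theta))+a_j(\theta)\}-\varphi(\theta).
\]
Thus $R=\min_\theta S_{u_\theta}$. It is concave and cash additive, and it satisfies Assumptions \ref{A:ssd} and \ref{A:strict}(b). Each $S_{u_\theta}$ is strictly risk averse and the minimum is attained, so Assumption \ref{A:strict}(a) holds as well.

\subsection{Proof of Theorem \ref{thm:nofinite}}

\begin{proof}[Part (i)]
Let $\xi_1,\dots,\xi_n$ be given, and let $\theta^k$ attain the minimum defining $R(\xi_k)$.

\emph{Step 1: all coordinates of $\theta^k$ are positive.} The function $\theta\mapsto\max_xF(\theta,x;\xi_k)+\varphi(\theta)$ is Lipschitz. Suppose $\theta^k_i=0$ and pick $j\nsim i$. Move a fraction $s$ of the way from $\theta^k$ to the barycenter of $\Delta_N$. The term $(\theta_i\theta_j)^{1/4}$ rises by at least $(s/N)^{1/2}$, while the other terms of $\varphi$ fall by at most $O(s)$. For small $s$ this contradicts minimality.

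\emph{Step 2: cutting the cycle.} Choose $i_k$ with $\theta^k_{i_k}\geq1/N$. Each $i_k$ belongs to $\{p-1,p,p+1,p+2\}$ for exactly four indices $p$. Since $4n<N$, some $p$ is excluded by no $k$. The formulas for $a_j$ and $\varphi$ are invariant under cyclic relabeling, and in this part we use only the general properties of the $f_j$ listed after Lemma \ref{lem:gadget}. So we may assume $p=N$. Then $i_k\nsim1$ and $i_k\nsim N$ for all $k$. Define
\[
G(\theta,x;\xi):=F\Bigl(\theta,x+\varepsilon\sum_{i=1}^Ni\theta_i;\xi\Bigr)
=\sum_j\theta_jf_j\Bigl(x+\varepsilon j+\varepsilon\sum_ic_{ji}\theta_i;\xi\Bigr)-\varphi(\theta),
\]
where
\[
c_{ji}=i-j+1_{\{i\equiv j-1\}}-1_{\{i\equiv j+1\}}.
\]
Here $|c_{ji}|\leq N$, and $c_{ji}=0$ unless $i\nsim j$ or $\{i,j\}=\{1,N\}$. Let $\mathcal E$ be the set of ordered pairs of these two kinds.

Clearly $\max_xG=\max_xF$. Let $x_k$ be the unique maximizer of $G(\theta^k,\cdot;\xi_k)$. By Danskin's theorem, $\theta\mapsto\max_xG(\theta,x;\xi_k)$ is differentiable at $\theta^k$, with the same derivative as $G(\cdot,x_k;\xi_k)$. By Step 1, this derivative vanishes along the simplex.

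\emph{Step 3: we show that}
\begin{equation}\label{eq:saddle}
G(\theta,x_k;\xi_k)\geq R(\xi_k)\qquad\forall\theta\in\Delta_N.
\end{equation}
By continuity we may assume that $\theta$ has positive coordinates. Let $d=\theta-\theta^k$, $\vartheta=\vartheta(s)=\theta^k+sd$ and
\[
g(s)=G(\vartheta(s),x_k;\xi_k)=H(s)-\varphi(\vartheta(s)),\qquad s\in[0,1],
\]
where $H$ is the sum over $j$ in the definition of $G$. Then $g(0)=R(\xi_k)$ and $g'(0)=0$. Put
\[
Q_{ij}=(\vartheta_i\vartheta_j)^{1/4}\Bigl(\frac{d_i^2}{\vartheta_i^2}+\frac{d_j^2}{\vartheta_j^2}\Bigr),\qquad Q=\sum_{i<j,\ i\nsim j}Q_{ij}.
\]
With $X=d_i/\vartheta_i$ and $Y=d_j/\vartheta_j$,
\[
-\frac{d^2}{ds^2}(\vartheta_i\vartheta_j)^{1/4}=(\vartheta_i\vartheta_j)^{1/4}\Bigl(\frac{X^2+Y^2}4-\frac{(X+Y)^2}{16}\Bigr)\geq\frac{Q_{ij}}8 .
\]
Next let $e_j=\sum_ic_{ji}d_i$. Then $H''=\sum_j(2\varepsilon d_je_jf_j'+\varepsilon^2\vartheta_je_j^2f_j'')$, and hence
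\[
|H''|\leq2\varepsilon N^3\sum_{(i,j)\in\mathcal E}\bigl(|d_id_j|+\vartheta_jd_i^2\bigr)\leq4\varepsilon N^3\,(Q+d_1^2+d_N^2).
\]
The last step uses $2|d_id_j|\leq Q_{ij}$ and $\vartheta_jd_i^2+\vartheta_id_j^2\leq Q_{ij}$ for $i\nsim j$. Since $4\varepsilon N^3=1/(50N)\leq1/16$, we obtain
\[
g''(s)\geq\frac Q{16}-\frac{d_1^2+d_N^2}{50N}.
\]
For $i=i_k$ we have $\vartheta_i\geq(1-s)/N$, and by the choice of the cut,
\[
Q\geq Q_{i1}+Q_{iN}\geq\vartheta_i^{1/4}(d_1^2+d_N^2)\geq\frac{1-s}N(d_1^2+d_N^2).
\]
Taylor's formula now gives
\[
g(1)-g(0)=\int_0^1(1-s)g''(s)\,ds\geq\Bigl(\frac1{48N}-\frac1{100N}\Bigr)(d_1^2+d_N^2)\geq0,
\]
which is (\ref{eq:saddle}).

\emph{Step 4.} Let $\tilde u_\theta(t)=u_\theta(t-c)+c$ with $c=\varepsilon\sum_ii\theta_i$. Then $G(\theta,x;\xi)=x+\E[\tilde u_\theta(\xi-x)]$, so $\tilde R:=\sup_x\min_\theta G$ is a real-valued ROCE. We have $\tilde R\leq\min_\theta\max_xG=R$. By (\ref{eq:saddle}), $\tilde R(\xi_k)=R(\xi_k)$, with optimal allocation $x_k$. By Proposition \ref{prop:nec}, the plans $(\xi_k,x_k)$ are poolable for $\tilde R$. They are therefore poolable for $R$.
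\end{proof}

\begin{proof}[Part (ii)]
We first show that
\begin{equation}\label{eq:Rlow}
R(\eta_l)\geq b_l-2\rho\qquad\forall l.
\end{equation}
Given $\theta$, let $\sigma=1-\theta_l-\theta_{l+1}$ and take $x=y_l-a_l(\theta)$. All arguments $x+a_j(\theta)$ lie within $2\varepsilon$ of $y_l$, hence in $[0,1]$, so (\ref{eq:parab}) applies. The quadratic term vanishes for $j=l$. For $j=l+1$,
\[
|x+a_{l+1}(\theta)-y_{l+1,l}|=\varepsilon(\sigma+\theta_{l-1}+\theta_{l+2})\leq2\varepsilon\sigma,
\]
so that term is at most $\sigma$. The remaining indices have total weight $\sigma$, and each has $K_{jl}=K$ and a quadratic term of at most $1$. Every pair $i\nsim j$ contains an index outside $\{l,l+1\}$, so $\varphi(\theta)\leq N^2\sigma^{1/4}$. Therefore
\[
F(\theta,x;\eta_l)\geq b_l-\rho+(K-2)\sigma-N^2\sigma^{1/4},
\]
and (\ref{eq:Rlow}) follows from (\ref{eq:K}).

Suppose that plans $(\eta_l,x_l)$, $l=1,\dots,N$, are poolable. Taking $\theta$ to be the $l$th vertex of $\Delta_N$ shows that $R\leq S_{u_l}$. Apply (\ref{eq:P}) to the plans $l-1$ and $l$ at equal odds, and bound its left hand side by $S_{u_l}$. Together with (\ref{eq:Rlow}), this yields $z\in\R$ such that
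\begin{equation}\label{eq:sum}
f_l(z+x_{l-1};\eta_{l-1})+f_l(z+x_l;\eta_l)\geq b_{l-1}+b_l-4\rho.
\end{equation}
By (\ref{eq:parab}), the concave function $f_l(\cdot;\eta_l)$ is at least $b_l-\rho$ at $y_l$ and at most $b_l-7\rho$ at $y_l\pm0.4\varepsilon$. It is therefore at most $b_l-7\rho$ outside $(y_l-0.4\varepsilon,y_l+0.4\varepsilon)$, and at most $b_l+\rho$ everywhere. The same statements hold for $f_l(\cdot;\eta_{l-1})$, with height $b_{l-1}$ and center $y_{l-1}+\varepsilon$. Hence (\ref{eq:sum}) requires
\[
|z+x_{l-1}-y_{l-1}-\varepsilon|<0.4\varepsilon\qquad\text{and}\qquad|z+x_l-y_l|<0.4\varepsilon .
\]
It follows that $(x_{l-1}-y_{l-1})-(x_l-y_l)>0.2\varepsilon$ for every $l$. Summing around the cycle gives $0>0.2N\varepsilon$, a contradiction. So ${\rm P}_N$ fails, and the last assertion follows from Theorem \ref{thm:rep}.
\end{proof}

\subsection{Failure of identification}

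A common shift of all members of an ambiguity set moves every ROCE allocation by the same constant. The next example shows that the allocation is not identified even up to such a constant.

\begin{ex}\label{ex:nonident}
With the functions of Lemma \ref{lem:gadget} and $\theta\in[0,1]$, let
\[
F_1(\theta,x;\xi)=(1-\theta)f_1(x;\xi)+\theta f_3(x;\xi)-\theta(1-\theta),\qquad F_2(\theta,x;\xi)=F_1(\theta,x+\theta/3;\xi).
\]
Each has the form $x+\E[u(\xi-x)]$ with a strictly concave $u\in\UU$ depending on $\theta$, so $\sup_x\min_\theta F_1$ and $\sup_x\min_\theta F_2$ are ROCEs. Both objectives are strictly concave in $x$ and strictly convex in $\theta$; for $F_2$ the second derivative in $\theta$ is at least $2-\frac43-\frac19$. By the minimax theorem, both ROCEs equal $\min_\theta\max_xF_1$, which satisfies Assumption \ref{A:strict}.

If $(\theta(\xi),x(\xi))$ is the unique saddle point of $F_1$, the two optimal allocations are $x(\xi)$ and $x(\xi)-\theta(\xi)/3$. At $\eta_1$ we have $f_3-f_1\geq1$ on $[0,1]$, which contains the maximizer of $f_1$. Hence $\theta(\eta_1)=0$. In the same way $\theta(\eta_3)=1$. The two ambiguity sets thus assign the same value to every lottery, but their allocations agree at $\eta_1$ and differ at $\eta_3$.
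\end{ex}

\section{Conclusion}\label{sec:concl}

We have given an axiomatic foundation for the preference robust OCE and MOCE on bounded lotteries. First, each model is characterized by a pooling condition on finite families of lotteries. Second, under strict risk aversion and Kantorovich Lipschitz continuity on bounded sets, RMOCE is characterized by a condition on pairs, and its optimal allocation is determined by the preference alone. This establishes for the robust model the invariance that motivated the modification in \cite{WuX22}. Third, the unnormalized ROCE has neither property under the same regularity.

Some questions remain open. We do not know whether Assumption \ref{A:strict} can be dropped from Theorem \ref{thm:two}. Ambiguity sets of piecewise linear functions are covered by Theorem \ref{thm:rep}, but in general not by Section \ref{sec:RMOCE}. Our axioms are conditions on the functional, as in \cite{BLV26}, and we have not given purely ordinal axioms. Finally, Section \ref{sec:ROCE} uses the freedom to shift utility functions, and it makes no claim about the subclass of ROCEs in which every utility function is normalized by $1\in\partial u(0)$.

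\begin{thebibliography}{99}

\bibitem{AmD15} B. Armbruster and E. Delage, Decision making under uncertainty when preference information is incomplete, \emph{Management Science}, 61 (2015), 111--128.

\bibitem{BDT20} D. Bartl, S. Drapeau and L. Tangpi, Computational aspects of robust optimized certainty equivalents and option pricing, \emph{Mathematical Finance}, 30 (2020), 287--309.

\bibitem{BTT86} A. Ben-Tal and M. Teboulle, Expected utility, penalty functions, and duality in stochastic nonlinear programming, \emph{Management Science}, 32 (1986), 1445--1466.

\bibitem{BTT07} A. Ben-Tal and M. Teboulle, An old-new concept of convex risk measures: the optimized certainty equivalent, \emph{Mathematical Finance}, 17 (2007), 449--476.

\bibitem{BLV26} C. Blier-Wong, J.-G. Lauzier and Z. Van Oosten, An axiomatic foundation for optimized certainty equivalents, arXiv:2611.22119, 2026.

\bibitem{CDO15} S. Cerreia-Vioglio, D. Dillenberger and P. Ortoleva, Cautious expected utility and the certainty effect, \emph{Econometrica}, 83 (2015), 693--728.

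\bibitem{Fan53} K. Fan, Minimax theorems, \emph{Proceedings of the National Academy of Sciences}, 39 (1953), 42--47.

\bibitem{Gal60} D. Gale, A note on revealed preference, \emph{Economica}, 27 (1960), 348--354.

\bibitem{HuM15} J. Hu and S. Mehrotra, Robust decision making over a set of random targets or risk-averse utilities with an application to portfolio optimization, \emph{IIE Transactions}, 47 (2015), 358--372.

\bibitem{KrP79} D. M. Kreps and E. L. Porteus, Temporal von Neumann--Morgenstern and induced preferences, \emph{Journal of Economic Theory}, 20 (1979), 81--109.

\bibitem{Mac02} F. Maccheroni, Maxmin under risk, \emph{Economic Theory}, 19 (2002), 823--831.

\bibitem{Mac84} M. J. Machina, Temporal risk and the nature of induced preferences, \emph{Journal of Economic Theory}, 33 (1984), 199--231.

\bibitem{San15} F. Santambrogio, \emph{Optimal Transport for Applied Mathematicians}, Birkh\"auser, 2015.

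\bibitem{Sar18} T. Sarver, Dynamic mixture-averse preferences, \emph{Econometrica}, 86 (2018), 1347--1382.

\bibitem{Sha77} W. J. Shafer, Revealed preference cycles and the Slutsky matrix, \emph{Journal of Economic Theory}, 16 (1977), 293--309.

\bibitem{Vil09} C. Villani, \emph{Optimal Transport: Old and New}, Springer, 2009.

\bibitem{WuX22} Q. Wu and H. Xu, Preference robust modified optimized certainty equivalent, arXiv:2203.10762, 2022.

\end{thebibliography}

\end{document}
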